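# Exact Last-Iterate Exponents of Randomly Activated Averaged Iterations: Affine Operators, and Nonlinear Operators at High Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the fixed-point iteration of an $\alpha$-averaged operator in which each block is updated independently with probability $p$. With full activation, the squared residual after $K$ steps is $O(1/K)$. We show that random activation changes the exponent for the last iterate, in the worst case over all dimensions and numbers of blocks. The new exponent depends on a number $\gamma\in(0,1)$, defined by an explicit equation in the noise ratio $\kappa=\alpha(1-p)/(1-\alpha p)$. For affine operators, the worst expected squared residual is $K^{-1+\gamma/2+o(1)}$ for all $\alpha,p\in(0,1)$. For general operators it is at least $K^{-1/(1+\gamma)-o(1)}$, so nonlinear operators are polynomially slower than affine ones. This second exponent is exact when $\kappa\ge\kappa_0\approx0.778$. For smaller $\kappa$ we prove the upper bound $K^{-1+\kappa/(3\kappa_0)+o(1)}$, which leaves a small gap.

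**Keywords:** random block-coordinate method; averaged operator; asynchronous algorithm; last iterate; worst-case rate

**MSC:** 47H09; 68W15; 90C25

## 1. Introduction

Consider $m$ agents that seek a fixed point of an operator $T$, each holding one block of the variable $u$. At every step, each agent wakes up independently with probability $p$ and updates its block:

$$u_{k+1}=u_k+E_{k+1}(Tu_k-u_k). \tag{1}$$

Here $E_{k+1}$ projects onto the active blocks. Scheme (1) is the standard way to make a splitting method asynchronous [1–3]. Shi, Ran, Tang and Wu [4] apply it to distributed composite optimization. Their algorithm returns its last iterate, and their analysis concerns almost sure convergence, without a rate. We ask how much accuracy the last iterate loses through random activation. For $\alpha,p\in(0,1)$, define

$$\mathcal R_K=\sup\frac{\mathbb E\|Tu_K-u_K\|^2}{\operatorname{dist}(u_0,\operatorname{Fix}T)^2}.$$

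The supremum runs over all finite-dimensional block spaces, all $\alpha$-averaged $T$ with a fixed point, and all $u_0\notin\operatorname{Fix}T$. Let $\mathcal R_K^{\rm aff}$ be the same supremum over affine $T$.

For $p=1$ the residual is nonincreasing, and its square is $O(1/K)$. Baillon and Bruck [5] and Cominetti, Soto and Vaisman [6] prove this in every normed space, through recursions for the distances between pairs of iterates. Gu and Yang [7] find the exact constant for resolvents, and it is attained by a linear map of the plane.

For $p<1$ the residual is no longer monotone. The Fejér argument of [1–3] gives $O(1/K)$ only for the best or a randomly chosen iterate. Lin et al. [8] obtain last-iterate rates when the relative noise tends to zero, whereas in (1) it is constant. The bounds of [9,10] concern general stochastic oracles, whose noise need not vanish at a solution. Tran-Dinh and Luo [11] obtain fast rates by changing the iteration. The closest work is that of Dereziński and Dong [12], who bound the last iterate of randomized Kaczmarz and related linear solvers through a scalar recursion. Lemma 5 below is in the same spirit. These results do not determine the exponent of $\mathcal R_K$ or $\mathcal R_K^{\rm aff}$.

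**Contributions:** For $0<\beta<1$, put

$$\Psi_\beta(z)=z\int_0^1x^{\beta-1}e^{-z(1-x)}\,dx,\qquad \Lambda(\beta)=\sup_{z>0}\Psi_\beta(z).$$

Define $\kappa$, $\gamma$ and $\kappa_0$ by

$$\kappa=\frac{\alpha(1-p)}{1-\alpha p},\qquad \kappa\Lambda(\gamma)=1,\qquad \kappa_0=\frac1{\Lambda(1/2)}\approx0.778. \tag{2}$$

For fixed $\alpha,p\in(0,1)$ and $K\to\infty$, we prove the following.

1. For every $\kappa$, $\mathcal R_K^{\rm aff}=K^{-1+\gamma/2+o(1)}$ (Theorems 1 and 3).
2. For $\kappa\ge\kappa_0$, $\mathcal R_K=K^{-1/(1+\gamma)+o(1)}$ (Theorems 2 and 4).
3. For $\kappa<\kappa_0$, $K^{-1/(1+\gamma)-o(1)}\le\mathcal R_K\le K^{-1+\kappa/(3\kappa_0)+o(1)}$ (Theorems 2 and 4).

Since $1/(1+\gamma)<1-\gamma/2$, affine operators are never the worst case, in contrast with full activation. The table gives rounded decay exponents.

| $\kappa$ | $\gamma$ | Affine operators | All operators |
|---|---|---|---|
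| 0.5 | 0.25 | 0.88 | between 0.786 and 0.801 |
| $\kappa_0$ | 1/2 | 3/4 | 2/3 |
| 0.9 | 0.69 | 0.66 | 0.59 |

The extremal operators, and their numbers of blocks, depend on $K$. The results concern scheme (1) over the class of averaged operators. We do not claim that the particular operator of [4] is always averaged, or that it attains the lower bounds.

**Organization:** Section 2 collects notation and tools. Section 3 rewrites the iteration and gives basic estimates. Section 4 proves the upper bounds, Section 5 constructs the slow operators, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal H=\bigoplus_{i=1}^m\mathcal H_i$ be a Euclidean space with orthogonal block projections $P_i$. We identify $\mathbb C$ with $\mathbb R^2$. The symbol $\mathbb E_t$ denotes expectation given $E_1,\dots,E_t$. Positive constants $c,C$ may depend on $\alpha$, $p$ and fixed exponents, but not on $K$, $T$ or $\mathcal H$.

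**Lemma 1** (Sz.-Nagy's dilation theorem [13]). *If $S$ is linear with $\|S\|\le1$, then for each $x$ there is a positive measure $\pi$ of mass $\|x\|^2$ on the unit circle such that $\|f(S)x\|^2\le\int|f|^2d\pi$ for all polynomials $f$.*

**Lemma 2** (Kirszbraun [14]). *A nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.*

**Lemma 3.**

1. *$\Lambda$ is a decreasing bijection from $(0,1)$ onto $(1,\infty)$. Thus $\gamma$ is well defined.*
2. *We have $z\Psi_\beta'=(1-\beta)\Psi_\beta+z(1-\Psi_\beta)$ and $\Psi_{1/2}(z)\le 6z/(3+2z)$.*
3. *Let $\beta\ge1/2$. Let $Y$ be standard exponential, and let $Z$ be an independent $\operatorname{Beta}(\frac12,\beta-\frac12)$ variable, with $Z=1$ if $\beta=\frac12$. Then $X=2\sqrt{YZ}$ satisfies $\Psi_\beta(\omega^2)=\mathbb E(1-\cos\omega X)$.*

**Proof.** We have $\Psi_\beta(0)=0$, and $\Psi_\beta(z)=1+(1-\beta)/z+O(z^{-2})$ as $z\to\infty$. So the supremum is attained and exceeds 1, and it is strictly decreasing in $\beta$. As a supremum of convex functions, $\Lambda$ is convex on $(0,1]$, with $\Lambda(1)=1$. Also $\Lambda(\beta)\ge\Psi_\beta(1)\ge1/(e\beta)$. This proves part 1.

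The differential equation follows from $\Psi_\beta(z)=z^{1-\beta}e^{-z}\int_0^zv^{\beta-1}e^vdv$. The function $f=6z/(3+2z)$ satisfies
$$zf'-f/2-z(1-f)=8z^3/(3+2z)^2\ge0.$$
Hence $z^{-1/2}e^z(f-\Psi_{1/2})$ increases from 0, which proves part 2.

Finally, $\Psi_\beta(z)=-\sum_{k\ge1}(-z)^k/(\beta)_k$ and $\mathbb EX^{2k}=(2k)!/(\beta)_k$, where $(\beta)_k$ is the rising factorial. This proves part 3. □

The following assumptions hold throughout.

**Assumption 1.** *$T=(1-\alpha)I+\alpha S$, where $0<\alpha<1$ and $S$ is nonexpansive with a fixed point.*

**Assumption 2.** *$E_k=\sum_i\xi_i^kP_i$, where the $\xi_i^k$ are independent Bernoulli variables of mean $p\in(0,1)$.*

## 3. Algorithm Formulation

### 3.1. The Synchronous Mean Iteration

Set $h=\alpha p$ and $\delta=(1-h)/h$. The mean of one step of (1) is $A=(1-h)I+hS$, and its residual map is $G=I-A=p(I-T)$. Expanding the squares gives

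$$\|Au-Av\|^2+\delta\|Gu-Gv\|^2=(1-h)\|u-v\|^2+h\|Su-Sv\|^2\le\|u-v\|^2. \tag{3}$$

When $S$ is multiplication by $e^{i\vartheta}$, this reads

$$\delta|G|^2=1-|A|^2=h(1-h)|1-e^{i\vartheta}|^2. \tag{4}$$

### 3.2. The Asynchronous Iteration

Since $(1-p)/p=\kappa\delta$, scheme (1) can be written as

$$u_{k+1}=Au_k+\zeta_{k+1},\qquad \zeta_{k+1}=(I-E_{k+1}/p)Gu_k,$$

where $\mathbb E_k\zeta_{k+1}=0$ and $\mathbb E_k\|\zeta_{k+1}\|^2=\kappa\delta\|Gu_k\|^2$. We work with

$$r_k=\delta\,\mathbb E\|Gu_k\|^2,$$

a fixed multiple of the expected squared residual. Note that $\mathbb E\|\zeta_{k+1}\|^2=\kappa r_k$.

**Lemma 4.** *For all $s\ge0$ and $n\ge1$,*

$$\sum_{k\ge0}r_k\le C\operatorname{dist}(u_0,\operatorname{Fix}T)^2,\qquad \sum_{k\ge s}(\sqrt{r_{k+1}}-\sqrt{r_k})^2\le Cr_s, \tag{5}$$

$$\mathbb E\|u_{s+n}-A^nu_s\|^2\le\sum_{k=s}^{s+n-1}r_k\le Cnr_s. \tag{6}$$

**Proof.** By (3), two runs $v,v'$ with the same activations satisfy
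$$\mathbb E\|v_{k+1}-v'_{k+1}\|^2\le\mathbb E\|v_k-v_k'\|^2-(1-\kappa)\delta\,\mathbb E\|Gv_k-Gv'_k\|^2.$$
Taking $v=u$ and $v'$ equal to a fixed point gives the first bound in (5).

Next take $v_k=u_{k+1}$ for $k\ge s$, and start $v'$ from $v'_s=u_s$. Then $v'_k$ has the law of $u_k$, so
$$(\sqrt{r_{k+1}}-\sqrt{r_k})^2\le\delta\,\mathbb E\|Gv_k-Gv_k'\|^2.$$
Since $\mathbb E\|u_{s+1}-u_s\|^2\le Cr_s$, the second bound follows.

For (6), we compare with the deterministic orbit, as in [9]. Write $\Sigma=\sum_{k=s}^{s+n-1}r_k$. Then (3) gives
$$\mathbb E\|u_{s+n}-A^nu_s\|^2+\delta\sum_{k=s}^{s+n-1}\mathbb E\|Gu_k-GA^{k-s}u_s\|^2\le\kappa\Sigma.$$
As $\|GA^ju_s\|\le\|Gu_s\|$, the triangle inequality yields $\sqrt\Sigma\le\sqrt{nr_s}+\sqrt{\kappa\Sigma}$. □

## 4. Convergence Analysis

In this section $\operatorname{dist}(u_0,\operatorname{Fix}T)=1$. We begin with the scalar estimate that produces equation (2).

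**Lemma 5.** *For $\gamma<\beta<1$ there are $\varepsilon_0,C>0$ with the following property. Suppose that nonnegative numbers $r_0,\dots,r_K$ satisfy*
$$r_t\le(1+\varepsilon_0)\sum_{s=0}^t\int_{[0,1]}a(1-a)^{t-s}\,\pi_s(da),$$
*where the positive measures $\pi_s$ have mass at most $R^2$ for $s=0$, and at most $\kappa r_{s-1}$ for $s\ge1$. Then*
$$\sum_{K-\tau\le t\le K}r_t\le CR^2(\tau/K)^{1-\beta}\qquad(1\le\tau\le K).$$

**Proof.** Choose $\varepsilon_0>0$ and $t_*\ge1$ with $(1+\varepsilon_0)(1+1/t_*)\kappa\Lambda(\beta)<1$. Let $w(t)=(K+t_*-t)^{\beta-1}$, which is increasing in $t$. For $1-a=e^{-y}$ we have $a(1-a)^j=\int_j^{j+1}ye^{-yv}dv$. Therefore
$$\sum_{t=s}^Kw(t)a(1-a)^{t-s}\le\int_0^{K+t_*-s}w(s+v)ye^{-yv}dv=w(s)\Psi_\beta\big(y(K+t_*-s)\big)\le\Lambda(\beta)w(s).$$
The bound extends to $a\in\{0,1\}$ by continuity. Multiply the hypothesis by $w(t)$, sum over $t$, and use $w(s)\le(1+1/t_*)w(s-1)$. After absorbing the terms with $s\ge1$, we obtain $\sum_tw(t)r_t\le CR^2w(0)$, which implies the claim. □

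**Theorem 1.** *Under Assumptions 1 and 2, $\mathcal R_K^{\rm aff}\le K^{-1+\gamma/2+o(1)}$.*

**Proof.** Translate the nearest fixed point to 0, so that $S$ is linear and $\|u_0\|=1$. With $\zeta_0=u_0$, orthogonality of martingale differences gives
$$r_t=\delta\sum_{s\le t}\mathbb E\|GA^{t-s}\zeta_s\|^2.$$
By Lemma 1 and (4), Lemma 5 applies for every $\beta\in(\gamma,1)$.

We next show that $r_t$ varies slowly on intervals shorter than $\sqrt K$. The second moment $\mathbb Eu_ku_k^{\mathsf T}$ evolves by a fixed linear map $\mathcal M$. This map preserves positive semidefinite matrices and does not increase their trace. It is therefore a contraction of symmetric matrices in the trace norm $\|\cdot\|_1$.

The quantity $\|(\mathcal M-I)\mathcal M^k(u_0u_0^{\mathsf T})\|_1$ is thus nonincreasing in $k$. It is at most
$$\mathbb E\big[\|u_{k+1}-u_k\|(\|u_{k+1}\|+\|u_k\|)\big]\le C\sqrt{r_k}.$$
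By (5), it is at most $Ck^{-1/2}$, and this holds for every unit vector $u_0$. Spectral decomposition gives $\|(\mathcal M-I)\mathcal M^k\|_{1\to1}\le Ck^{-1/2}$. Taking $n$th powers shows that the $n$th finite difference of $r_t$ is at most $C_nK^{-n/2}$ in absolute value for $t\ge K/2$.

Let $\tau=\lfloor K^{1/2-\varepsilon}\rfloor$ and fix $n>1/\varepsilon$. By Newton's formula, $r_t$ differs on $[K-\tau,K]$ from a polynomial of degree less than $n$ by at most $C/K$. The endpoint value of such a polynomial is at most $C$ times its mean absolute value on these integers. Hence
$$r_K\le\frac C\tau\sum_{t=K-\tau}^Kr_t+\frac CK\le C\tau^{-\beta}K^{\beta-1}.$$
Let $\beta\downarrow\gamma$ and $\varepsilon\downarrow0$. □

For nonlinear operators there is no spectral theorem. We replace it by distances between two continuations of the same run, observed at different times.

Fix $\ell\ge1$. Given $t$, let $u'$ start from $u'_t=u_t$ and use fresh independent activations. For an even, finitely supported sequence $\nu$ and for $F\in\{I,G\}$, define
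$$\mathcal L_t^F(\nu)=\frac1{2\ell}\sum_{a,b=0}^{\ell-1}\nu(a-b)\,\mathbb E\|Fu_{t+a}-Fu'_{t+b}\|^2,\qquad \bar r_t=\frac1\ell\sum_{a=0}^{\ell-1}r_{t+a}.$$
With $m_\nu(a)=\sum_{b=0}^{\ell-1}\nu(a-b)$, conditional independence gives

$$\begin{aligned}\mathcal L_t^F(\nu)={}&\frac1{2\ell}\sum_{a,b}\nu(a-b)\,\mathbb E\|\mathbb E_tFu_{t+a}-\mathbb E_tFu_{t+b}\|^2\\&+\frac1\ell\sum_am_\nu(a)\,\mathbb E\|Fu_{t+a}-\mathbb E_tFu_{t+a}\|^2.\end{aligned} \tag{7}$$

**Lemma 6.** *If both $\nu$ and its Fourier transform are nonnegative, then*
$$\mathcal L_{t+1}^I(\nu)+\delta\mathcal L_t^G(\nu)\le\mathcal L_t^I(\nu)+\kappa\bar r_t\sum_j\nu(j).$$

**Proof.** The next activations of the two continuations are independent of each other and of $(u_{t+a},u'_{t+b})$. So (3) gives
$$\mathbb E\|u_{t+a+1}-u'_{t+b+1}\|^2+\delta\,\mathbb E\|Gu_{t+a}-Gu'_{t+b}\|^2\le\mathbb E\|u_{t+a}-u'_{t+b}\|^2+\kappa(r_{t+a}+r_{t+b}).$$
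Sum with the nonnegative weights $\nu(a-b)/(2\ell)$. The first sum differs from $\mathcal L^I_{t+1}(\nu)$ only because its continuations separate at time $t$ instead of $t+1$. It exceeds $\mathcal L^I_{t+1}(\nu)$ by
$$\frac1\ell\sum_{a,b}\nu(a-b)\,\mathbb E\langle d_a,d_b\rangle,\qquad d_a=(\mathbb E_{t+1}-\mathbb E_t)u_{t+1+a}.$$
This is nonnegative because the Fourier transform of $\nu$ is nonnegative. □

Call $\beta\in(0,1)$ *admissible* in either of two cases:

- $\beta\ge1/2$ and $\beta>\gamma$;
- $\beta<1/2$ and $\beta/(1+\beta)>\kappa/(3\kappa_0)$.

Let $\mathcal X=L^1(\mathbb R,(1+x^2)dx)$.

**Lemma 7.** *For admissible $\beta$, there are constants with $\kappa\Lambda_1<\sigma_1\le1\le\Lambda_1$ and a $C^1$ curve $\theta\mapsto q_\theta\in\mathcal X$, $\theta>0$, of even nonnegative functions with $\int q_\theta=\theta^{\beta-1}$, such that $\psi_\theta(\omega)=\int(1-\cos\omega x)q_\theta(x)dx$ satisfies*

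$$\psi_\theta\le\Lambda_1\theta^{\beta-1},\qquad \omega^{-2}\partial_\theta\psi_\theta+\psi_\theta\ge\sigma_1\theta^{\beta-1}. \tag{8}$$

**Proof.** Let $\beta_1=\max(\beta,1/2)$, $\Psi=\Psi_{\beta_1}$ and $\Lambda_1=\Lambda(\beta_1)$. Take $X$ from Lemma 3 for $\beta_1$. For a constant $\lambda>0$, let $q_\theta$ be $\theta^{\beta-1}$ times the density of $\pm\sqrt{\lambda\theta}X$, with a fair sign.

The density of $\pm X$ is a mixture of rescalings of $|x|e^{-x^2/4}/4$ by factors at most 1. This gives the $C^1$ property. With $z=\lambda\theta\omega^2$, Lemma 3 gives $\psi_\theta=\theta^{\beta-1}\Psi(z)$ and
$$\theta^{1-\beta}\big(\omega^{-2}\partial_\theta\psi_\theta+\psi_\theta\big)=\lambda(\beta-\beta_1)\frac{\Psi(z)}z+\lambda+(1-\lambda)\Psi(z).$$

If $\beta\ge1/2$, take $\lambda=\sigma_1=1$. Otherwise take $\lambda=3/(2+2\beta)$. By part 2 of Lemma 3, the right side is then
$$\lambda\Big[1-\Big(\frac12-\beta\Big)\Big(\frac1z+\frac23\Big)\Psi(z)\Big]\ge\frac{3\beta}{1+\beta}=:\sigma_1.$$
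In both cases admissibility says that $\kappa\Lambda_1<\sigma_1$. □

**Lemma 8.** *Let $\beta$ be admissible. There is a constant $C_1$ such that for every $B\ge4$, all $n\ge n_0(B)$ and all $s\ge0$,*
$$\min\{r_{s+t}:\ n-2n/B\le t\le n-n/B\}\le C_1B^\beta r_s.$$
*Neither $C_1$ nor $n_0$ depends on $T$, and $C_1$ does not depend on $B$.*

**Proof.** Relabel time so that $s=0$; the initial point may now be random. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on $B$, while $C$ does not. Fix $\mu>\Lambda_1$ and $\sigma<\sigma_1$ with $\kappa\mu<\sigma$. Put
$$\rho=\sqrt{\delta n},\quad H=\lfloor n^{0.6}\rfloor,\quad \ell=\lfloor n^{0.8}\rfloor,\quad n'=\lfloor n-n/B\rfloor,\quad \theta_t=1-t/n,\quad w_t=\theta_t^{\beta-1}.$$

*Step 1: discrete weights.* For $f\in\mathcal X$, let $[f](j)$ be the integral of $f$ over $[(j-\frac12)/\rho,(j+\frac12)/\rho]$ if $|j|\le H$, and 0 otherwise. Uniformly in $0<|\omega|\le\pi$,
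$$\sum_j[f](j)(1-\cos j\omega)=\int f(x)(1-\cos\rho\omega x)\,dx+o(1),$$
$$\sum_j[f](j)\frac{1-\cos j\omega}{4\rho^2\sin^2(\omega/2)}=\int f(x)\frac{1-\cos\rho\omega x}{\rho^2\omega^2}\,dx+o(1).$$

To see this, first take $f\in C_c^\infty$ and a large constant $Z$. For $\rho|\omega|\le Z$, both statements are Riemann approximations. For $\rho|\omega|>Z$, the cosine transforms in the first line are $O(1/Z)$ by summation and integration by parts, and the sum and integral in the second line are $O(1/Z^2)$. All four expressions are uniformly bounded linear functionals on $\mathcal X$. The statements therefore hold uniformly on compact subsets of $\mathcal X$.

For $0\le t\le n'$, let $\nu_t$ be $[q_{\theta_t}]$ with its value at 0 increased so that $\sum_j\nu_t(j)=\mu w_t$. Put $\dot\nu_t=\nu_{t-1}-\nu_t$. The Fourier transform of $\nu_t$ is $\mu w_t-\psi_{\theta_t}(\rho\omega)+o(1)$, which is nonnegative for large $n$ by (8). The second part of (8) gives

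$$\sum_j(1-\cos j\omega)\Big[\frac{\dot\nu_t(j)}{4\sin^2(\omega/2)}+\delta\nu_t(j)\Big]\ge\delta\sigma w_t. \tag{9}$$

Moreover,

$$\sum_j|\dot\nu_t(j)|=O(1/n),\qquad\sum_jj^2|\dot\nu_t(j)|=O(1),\qquad\sum_jj^2\nu_0(j)\le Cn. \tag{10}$$

*Step 2: a lower bound at one time.* Fix $t\geq1$. Set $y_a=\mathbb E_tGu_{t+a}$ for $0\le a<\ell$, and $y_a=0$ for other integers $a$. For $0\le a<b<\ell$,
$$\mathbb E_tu_{t+a}-\mathbb E_tu_{t+b}=\sum_{a\le i<b}y_i.$$
Apply (7) to $\mathcal L_t^I(\dot\nu_t)+\delta\mathcal L_t^G(\nu_t)$, and express the two double sums through $y$. If they ran over all $a,b\in\mathbb Z$, Parseval's identity and (9) would bound their total below by
$$\frac{\delta\sigma w_t}\ell\sum_a\mathbb E\|y_a\|^2.$$

The added pairs involve only those $y_a$ with $a$ in $\partial=[0,H)\cup[\ell-H,\ell)$. By Cauchy–Schwarz and (10), they contribute $O(\ell^{-1}\sum_{a\in\partial}r_{t+a})$.

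The variance terms for $G$ have nonnegative coefficients, and $m_{\nu_t}(a)=\mu w_t\ge\sigma w_t$ for $a\notin\partial$. The variance terms for $I$ total $O(\ell\bar r_t/n)$, by (6) and (10). Therefore

$$\mathcal L_t^I(\dot\nu_t)+\delta\mathcal L_t^G(\nu_t)\ge\sigma w_t\bar r_t-O\Big(\frac1\ell\sum_{a\in\partial}r_{t+a}+\frac\ell n\bar r_t\Big). \tag{11}$$

*Step 3: summation.* Apply Lemma 6 with $\nu=\nu_t$ for $0\le t\le n'$ and sum:
$$\sum_{t=1}^{n'}\big[\mathcal L_t^I(\dot\nu_t)+\delta\mathcal L_t^G(\nu_t)\big]\le\mathcal L_0^I(\nu_0)+\kappa\mu\sum_{t=0}^{n'}w_t\bar r_t.$$
By (6), (7) and (10), $\mathcal L^I_0(\nu_0)\le Cnr_0$. By (6), the errors in (11) sum to $O(H/\ell+\ell/n)\,nr_0=o(n)r_0$. Hence, for large $n$,
$$(\sigma-\kappa\mu)\sum_{t=1}^{n'}w_t\bar r_t\le Cnr_0.$$
There are at least $n/(2B)$ integers $t\in[n-2n/B,\,n'-\ell]$. For each of them, $w_t\ge(B/2)^{1-\beta}$ and $\bar r_t$ is at least the minimum in the statement. The claim follows. □

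**Theorem 2.** *Under Assumptions 1 and 2,*
$$\mathcal R_K\le\begin{cases}K^{-1/(1+\gamma)+o(1)},&\kappa\ge\kappa_0,\\ K^{-1+\kappa/(3\kappa_0)+o(1)},&\kappa<\kappa_0.\end{cases}$$

**Proof.** Take an admissible $\beta$ and any $\beta'>\beta$. Fix $B$ with $C_1B^\beta\le(B/2)^{\beta'}$, and put $\tau=K^{\beta'/(1+\beta')}$.

By (5), some $s\le K/2$ has $r_s\le C/K$. Starting there, apply Lemma 8 repeatedly, with $n$ equal to the time remaining until $K$. Each application divides the remaining time by at least $B/2$ and multiplies the bound on $r$ by at most $(B/2)^{\beta'}$. For large $K$, we reach a time $t\in[K-\tau,K]$ with
$$r_t\le C(K/\tau)^{\beta'}/K=C\tau/K.$$

By the second bound in (5) and Cauchy–Schwarz, $\sqrt{r_K}\le\sqrt{r_t}+\sqrt{C\tau r_s}$. Thus $r_K\le CK^{-1/(1+\beta')}$. Finally, let $\beta$ and $\beta'$ decrease to the infimum of the admissible values, noting that $\gamma\ge1/2$ exactly when $\kappa\ge\kappa_0$. □

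## 5. Worst-Case Examples

Both examples use the same mechanism. Noise created when $\tau$ steps remain is sent to a fresh subspace, where it dissipates over about $\tau$ steps. While it dissipates, it creates the next generation of noise. The generations accumulate just before time $K$.

**Stages.** Fix $\beta\in(0,\gamma)$. Since $\kappa\Lambda(\beta)>1$, there are $z>0$ and $\eta\in(0,1/2)$ with

$$\kappa\int_\eta^{1-\eta}ze^{-z(1-x)}x^{\beta-1}dx>1. \tag{12}$$

Let $L=\log K$, $W=\lceil L\sqrt K\rceil$ and $\tau_*=K^{\varrho}$, where $\varrho\in(0,1)$ is chosen below. Define
$$t_0=0,\qquad\tau_d=K-t_d,\qquad t_{d+1}=t_d+\lfloor\tau_d/L\rfloor,\qquad\ell_d=\lfloor\tau_d/L^2\rfloor,\qquad\vartheta_d=\sqrt{\frac z{h(1-h)\tau_d}}.$$
Let $D=O(L^2)$ be the last index with $\tau_D\ge\tau_*$. Stage $d$ is $[t_d,t_{d+1})$, except that stage $D$ is $[t_D,\infty)$. An integer $s$ is *good* if $t_d+\ell_d<s<t_{d+1}-\ell_d$ for some $d\le D$.

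A *history* is a sequence $0=s_0<s_1<\dots<s_n$, with $n\ge0$, in which $s_1,\dots,s_n$ are good and
$$\eta\le\frac{K-s_{i+1}}{K-s_i}\le1-\eta.$$
Thus $n=O(L)$. The *weight* of a history is
$$k(s_n,K)\prod_{i<n}\kappa\,k(s_i,s_{i+1}),\qquad k(s,t)=\frac z{K-s}e^{-z(t-s)/(K-s)}.$$

**Lemma 9.** *If $\varepsilon_K\to0$, the sum over all histories of $(1-\varepsilon_K)^{n+1}$ times the weight is at least $c\,\tau_*^{-\beta}K^{\beta-1}$ for large $K$.*

**Proof.** Let $V(s)$ be the same sum for histories starting at $s<K$. We show by backward induction that $V(s)\ge c\tau_*^{-\beta}(K-s)^{\beta-1}$, with $c=ze^{-z}\eta^\beta/2$.

If $K-s\le\tau_*/\eta$, the term $n=0$ suffices. Otherwise, all but an $O(1/L)$ fraction of the integers $s'$ with $\eta\le(K-s')/(K-s)\le1-\eta$ are good. Insert the induction hypothesis into
$$V(s)\ge(1-\varepsilon_K)\,\kappa\sum_{s'}k(s,s')V(s'),$$
where the sum runs over these good integers. The result is the desired bound times a Riemann sum that converges, uniformly in $s$, to the left side of (12). □

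**The space.** Let $\mathcal V_d=\mathbb C^{K^d}$. Let $J:\mathcal V_{d-1}\to\mathcal V_d$ be the isometry $x\mapsto x\otimes(1,\dots,1)/\sqrt K$. Put $\mathcal W_0=\mathcal V_0$ and $\mathcal W_d=\mathcal V_d\ominus J\mathcal V_{d-1}$.

Take a finite set of positions $x$, each with a depth $d(x)\le D$, and form
$$\mathcal V=\bigoplus_x\mathcal V_{d(x)}\cong\bigoplus_{j=0}^D\ell^2\{x:d(x)\ge j\}\otimes\mathcal W_j.$$
We call the $j$th summand on the right *type $j$*. One block consists of one coordinate of $\mathcal V_d$, taken at all positions of depth $d$.

For complex-linear operators, possibly depending on time, $\Sigma_t=\mathbb Eu_tu_t^*$ satisfies

$$\Sigma_{t+1}=A\Sigma_tA^*+\kappa\delta\,\mathcal D(G\Sigma_tG^*),\qquad\mathcal D(X)=\sum_iP_iXP_i. \tag{13}$$

Let $\Pi_j$ be the identity of $\mathcal W_j$ divided by its dimension. Let $\chi_d$ be the indicator of the positions of depth $d$. The projector onto $J^{d-j}\mathcal V_j$ has constant diagonal $K^{j-d}$, so the projector onto $J^{d-j}\mathcal W_j$ also has constant diagonal. Since $\dim\mathcal W_d\ge(1-1/K)\dim\mathcal V_d$, for $d\ge j$ we obtain

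$$\mathcal D(ff^*\otimes\Pi_j)\succeq(1-1/K)\,(\chi_df)(\chi_df)^*\otimes\Pi_d. \tag{14}$$

Expanding (13) writes $\Sigma_K$ as a sum of positive semidefinite terms, indexed by the set of times $t+1$ at which the noise term is chosen. For lower bounds, we keep only the sets that form histories. At each time $s_i$, we apply (14) with $d$ equal to the stage $d_i$ containing $s_i$.

### 5.1. Case Study I: A Linear Operator

Here a travelling wave packet keeps time, an idea that goes back to Feynman's clock register [15].

**Theorem 3.** *For all $\alpha,p\in(0,1)$, $\mathcal R_K^{\rm aff}\ge K^{-1+\gamma/2-o(1)}$.*

**Proof.** Take $\varrho>1/2$. The positions are $0,\dots,3K$, and $d(x)$ is the stage containing $x/h$. The operator $S$ moves position $x$ to $x+1$, applying $J$ when the depth increases, and multiplies type $j$ by $e^{i\vartheta_j}$. It annihilates the last position, which is not reached during the run. Thus $\|S\|\le1$.

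Let $u_0$ be the normalized indicator of the first $W$ positions, which all have depth 0. Write $U$ for the shift on $\ell^2(\mathbb Z)$, and put $A_j=1-h+he^{i\vartheta_j}U$ and $G_j=I-A_j$. By (13) and (14), a history contributes at least $(1-1/K)^n\kappa^n\delta^{n+1}\|f\|^2$ to $r_K$, where
$$f=G_{d_n}A_{d_n}^{K-s_n}\,\chi_{d_n}G_{d_{n-1}}A_{d_{n-1}}^{s_n-s_{n-1}-1}\cdots\chi_{d_1}G_0A_0^{s_1-1}u_0.$$

Let $\tilde f$ be the same product without the cutoffs $\chi_{d_i}$. A fixed fraction of the Fourier energy of $u_0$ lies in $|\omega|\le1/W$, and there $\omega=o(\vartheta_j)$ for all $j$. Also $\tau_{d_i}=(1+o(1))(K-s_i)$. By (4) and Parseval's identity, $\kappa^n\delta^{n+1}\|\tilde f\|^2$ is at least $c(1-o(1))^{n+1}$ times the weight of the history. In particular, $\|\tilde f\|\ge e^{-CL^2}$.

It remains to restore the cutoffs. The uncut vector arriving at $\chi_{d_i}$ is a combination of shifts $U^xu_0$. Its coefficients are dominated in modulus by those of $(1-h+hU)^{s_i-i}(1+U)^i$. By Hoeffding's inequality, the coefficients with $|x-hs_i|>h\ell_D/2$ have total modulus at most $2^{i+1}e^{-c\ell_D^2/K}$. The other shifts are supported at depth $d_i$, because $s_i$ is good and $W=o(\ell_D)$.

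Restoring the cutoffs one at a time therefore gives
$$\|f-\tilde f\|\le e^{CL-c\ell_D^2/K}=o(\|\tilde f\|).$$
Lemma 9 now yields $r_K\ge cK^{-1+\beta(1-\varrho)}$. Let $\beta\uparrow\gamma$ and $\varrho\downarrow1/2$. □

### 5.2. Case Study II: A Nonlinear Operator

The linear clock resolves time only to about $\sqrt K$ steps. A nonlinear clock does better. Ours moves at decreasing speed along a screw line in the sense of von Neumann and Schoenberg [16]. We define the operator on selected points and then extend it, as in performance estimation [17].

**Theorem 4.** *For all $\alpha,p\in(0,1)$, $\mathcal R_K\ge K^{-1/(1+\gamma)-o(1)}$.*

**Proof.** Fix $\beta'\in(\gamma,1)$ and take $\varrho=\beta'/(1+\beta')$.

*Step 1: a time-dependent linear system.* Use one position $e_d$ for each depth $d$. On type $j$, let
$$S_t=(1-\varsigma_j)e^{i\vartheta_j}R_{j,t}\otimes I,\qquad\varsigma_j=\frac1{L\tau_j}.$$
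The matrix $R_{j,t}$ is the identity unless $t\in[t_d,t_d+\ell_d]$ for some $d$ with $j<d\le D$ and $\tau_d\ge\eta\tau_j/2$. On such an interval, it rotates $e_{d-1}$ towards $e_d$ by an angle $\lambda_t$. The angles form a symmetric tent function that vanishes at both ends and satisfies $h\sum_t\lambda_t=\pi/2$.

Let $A_t,G_t$ be the corresponding mean and residual maps, and let $Q_j$ project onto type $j$. On type $j$,

$$\lambda_t=O(L^2/\tau_j)=o(\vartheta_j),\qquad\|(S_{t+1}-S_t)Q_j\|\le CL^4/\tau_j^2. \tag{15}$$

Since $S_t$ is normal, every unit vector $x$ of type $j$ satisfies

$$\delta\|G_tx\|^2=(1+o(1))z/\tau_j,\qquad1-\|A_tx\|^2=(1+o(1))z/\tau_j. \tag{16}$$

Put $b_j=1-h+h(1-\varsigma_j)e^{i\vartheta_j}$. In the plane of rotation, $A_t/b_j$ has eigenvalues $\exp(\pm ih\lambda_t+O(\lambda_t\vartheta_j))$. Its product over one rotation interval is therefore a quarter turn, up to an error $O(\vartheta_j)$. Each type undergoes $O(L)$ such turns.

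Let $s<s'$ be consecutive times of a history, in stages $j$ and $d$. On type $j$ we obtain
$$A_{s'-2}\cdots A_se_j=b_j^{\,s'-1-s}\big(e_d+O(L\vartheta_j)\big),$$
and $G_{s'-1}$ acts as a scalar.

Run the randomly activated system from $v_0=L^{-8}e_0$. Call its iterates $v_t$, and put $\tilde r_t=\delta\mathbb E\|G_tv_t\|^2$. By (13), (14) and (16), each history contributes at least $L^{-16}(1-o(1))^{n+1}$ times its weight. Lemma 9 gives

$$\tilde r_K\ge cL^{-16}\tau_*^{-\beta}K^{\beta-1}. \tag{17}$$

We also need upper bounds on the energy of each type. Expanding $v_t$ in martingale differences and using (16) shows that Lemma 5 applies to $\tilde r$, with exponent $\beta'$. For $j\ge1$, depth $j$ is not reached before stage $j$, so $Q_jv_t=0$ for $t\le t_j$. Afterwards, $\mathbb E\|Q_jv_t\|^2\le\kappa\sum_{t_j\le k<t}\tilde r_k$. For $j=0$, we have $\mathbb E\|v_t\|^2\le\|v_0\|^2$. Thus, for a suitable $C$ and all $t\le K$,

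$$\mathbb E\|Q_jv_t\|^2\le\tfrac12\mathcal E_j,\qquad\mathcal E_j:=CL^{-16}(\tau_j/K)^{1-\beta'}. \tag{18}$$

*Step 2: the clock.* Let $\phi(x)$ be the function $\omega\mapsto e^{i\omega x}-1$ in $L^2((0,\infty),e^{-\omega}d\omega/\omega)$. Direct integration gives, with $X=x-y$,
$$\|\phi(x)-\phi(y)\|^2=\log(1+X^2),\qquad\|\phi'\|=1,\qquad\|\phi'(x)-\phi'(y)\|^2\le\frac{6X^2}{1+X^2}.$$
Set $x_0=0$, and for $0\le t\le K$ set
$$x_{t+1}=x_t+y_t,\qquad y_t=\frac1W\Big(1+\frac{\log(K-t+\tau_*)}{2L}\Big).$$
Put $c_t=\phi(x_t)$, $g_t=c_t-c_{t+1}$ and $\hat c_t=c_t-g_t/h$. These vectors span a finite-dimensional real space $\mathcal C$ and have norm $O(\sqrt L)$.

Fix $0\le a<b\le K$. Write $\Delta=b-a$, $\tau=K-a+\tau_*$, $X=x_b-x_a$ and $Y=y_a-y_b$. Then
$$\frac\Delta W\le X\le\frac{2\Delta}W,\qquad\frac\Delta{2LW\tau}\le Y\le\frac1W\min\Big(1,\frac\Delta{\tau_*}\Big).$$
In particular $0\le Y\le X$, so
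$$\|c_a-c_b\|^2-\|c_{a+1}-c_{b+1}\|^2=\log\frac{1+X^2}{1+(X-Y)^2}\ge\frac{XY}{1+X^2}.$$
Writing $g_a$ and $g_b$ as integrals of $\phi'$ gives
$$\|g_a-g_b\|^2\le2Y^2+\frac{48X^2}{W^2(1+X^2)}=\frac{XY}{1+X^2}\Big(\frac{2Y}X+2XY+\frac{48X}{W^2Y}\Big).$$
The last bracket is $O(1/\tau_*+1/L)=o(1)$. The identity in (3) therefore yields

$$\|c_a-c_b\|^2-\|\hat c_a-\hat c_b\|^2\ge\frac{XY}{2(1+X^2)}\ge\frac{c\,\Delta^2}{L\tau(W^2+\tau^2)}. \tag{19}$$

*Step 3: one nonexpansive operator.* Let $M$ be a large integer, and let $S_t$ and $Q_j$ act on each factor of $\mathcal V^M$. For $0\le t\le K$, put
$$\mathcal Z_t=\{v\in\mathcal V^M:\ \|Q_jv\|^2\le\mathcal E_j\text{ for all }j,\ \ Q_jv=0\text{ if }t_j>t\}.$$
Prescribe $\tilde S(c_t,v)=(\hat c_t,S_tv)$ for $v\in\mathcal Z_t$. For a single $t$, this map is nonexpansive.

Now take $a<b$, $v\in\mathcal Z_a$ and $v'\in\mathcal Z_b$. On each type, write $S_av-S_bv'=S_b(v-v')+(S_a-S_b)v$, and use $((1-\varsigma)x+y)^2\le x^2+y^2/\varsigma$. This gives
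$$\|S_av-S_bv'\|^2-\|v-v'\|^2\le\sum_{j:\,t_j\le a}\frac{\|(S_a-S_b)Q_jv\|^2}{\varsigma_j}\le\frac{C\Delta^2}{L^5\tau^3}\Big(\frac\tau K\Big)^{1-\beta'}.$$
The last step uses (15), (18), $D=O(L^2)$, and $\tau_j\ge\tau/2$ for $t_j\le a$. Since $\tau_*\le\tau\le2K$, the ratio of this bound to the right side of (19) is at most
$$CL^{-4}\Big(\frac\tau K\Big)^{1-\beta'}\Big(1+\frac{W^2}{\tau^2}\Big)\le CL^{-2}\Big(1+\frac{K^{\beta'}}{\tau_*^{1+\beta'}}\Big)=O(L^{-2}).$$
So the prescribed map is nonexpansive for large $K$.

Extend it to $\mathcal C\oplus\mathcal V^M$ by Lemma 2. Then compose it with the projection onto a ball of radius $O(\sqrt L)$ that contains all prescribed values. The resulting map $\tilde S$ keeps those values, and by Brouwer's theorem it has a fixed point in the ball.

Identify $\mathcal C$ isometrically with the diagonal of $\mathcal C^M$, and make each of the $M$ copies of $\mathcal C$ one block. On $\mathcal C^M\oplus\mathcal V^M$, let $S$ be the direct sum of $\tilde S$ and the identity on the orthogonal complement of that diagonal. Start at $u_0=(c_0,M^{-1/2}(v_0,\dots,v_0))$. Then $\operatorname{dist}(u_0,\operatorname{Fix}S)^2=O(L)$, uniformly in $M$.

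*Step 4: the limit $M\to\infty$ with $K$ fixed.* Let $\mathbf v_t=M^{-1/2}(v_t^{(1)},\dots,v_t^{(M)})$ consist of independent copies of the system in Step 1, driven by the activations of $\mathcal V^M$. By (18) and the law of large numbers, $\mathbf v_t\in\mathcal Z_t$ for all $t\le K$ with probability tending to one. Also $\delta\|G_K\mathbf v_K\|^2\to\tilde r_K$ in probability.

The projection of (1) onto $\mathcal C\oplus\mathcal V^M$ is a closed recursion, whose steps are Lipschitz uniformly in $M$. The clock activations enter it only through the fraction of active clock blocks, which tends to $p$. By induction on $t$, its distance from $(c_t,\mathbf v_t)$ tends to zero in probability.

Hence $r_K\ge\tilde r_K/2$ for large $M$. With (17), this gives
$$\mathcal R_K\ge cL^{-17}K^{-1+\beta/(1+\beta')}.$$
Let $\beta\uparrow\gamma$ and $\beta'\downarrow\gamma$. □

## 6. Conclusions

Random activation preserves the $O(1/K)$ rate of the best iterate, but it polynomially slows the last iterate in the dimension-free worst case. Equation (2) gives the exact exponent for affine operators at every noise ratio, and for all averaged operators when $\kappa\ge\kappa_0$. At every noise ratio, nonlinear operators are strictly slower than affine ones.

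We have not determined the exact nonlinear exponent for $\kappa<\kappa_0$. The restriction comes from part 3 of Lemma 3, which supplies a nonnegative kernel only for $\beta\ge1/2$. The exponents for a fixed number of agents, and for particular splitting operators such as that of [4], are also not settled here.
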